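# SUPERLINEAR CONVERGENCE OF BFGS WITHOUT A HESSIAN: GOLDSTEIN STEPS, SQUARED DISTANCES, AND GENERIC LINEARIZED BREGMAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton updates have been proposed for accelerating the linearized Bregman method. When the primal solution is sparse, however, the dual solutions typically form a polytope on whose boundary the objective has no Hessian. This paper shows that BFGS converges superlinearly in such situations if its steps pass a Goldstein test whose window closes on 1/2 at a square-summable rate. For the squared distance to an arbitrary closed convex set, this holds from every starting point and matrix, with an explicit rate and no safeguard. It extends to convex functions with Lipschitz gradients and bounded solution sets that are locally a squared distance composed with a submersion. There we either assume that the iterates converge or add a restart test, which is proved to act only finitely often. The result covers the linearized Bregman dual for every signal, every regularization parameter, and almost every matrix. It also covers the nuclear norm dual for almost every measurement map that recovers the given matrix. An example shows that, without restarts, exact line search can give only linear convergence on a squared distance.

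**Key words.** linearized Bregman, basis pursuit, nuclear norm, BFGS, superlinear convergence, Goldstein line search.

**AMS subject classifications.** 65K05, 65K10, 90C25, 90C53.

## 1. Introduction

Let $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ have full row rank, with $m<n$, and let $b\in\mathbb R^m$ and $\alpha>0$. The linearized Bregman method [20] computes the solution $x_\alpha$ of

$$\min\Big\{\|x\|_1+\frac1{2\alpha}\|x\|^2 : Ax=b\Big\}.\tag{1.1}$$

Yin [19] proved that $x_\alpha$ solves the basis pursuit problem for all large $\alpha$. He also identified the method with gradient descent on the dual function

$$F_\alpha(y)=-b^\top y+\frac\alpha2\|\operatorname{shrink}(A^\top y)\|^2,\tag{1.2}$$

where shrink is soft thresholding at level 1. With $x(y):=\alpha\operatorname{shrink}(A^\top y)$, the gradient is $Ax(y)-b$, and $x(y^*)=x_\alpha$ at every minimizer $y^*$. On this basis he proposed applying quasi-Newton methods to (1.2), and observed a large speedup with L-BFGS.

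The main theoretical reason to use a quasi-Newton method is superlinear convergence, and the standard theory does not give it here. If $x_\alpha$ has fewer than $m$ nonzeros, the minimizers of $F_\alpha$ generically form a polytope of positive dimension. The Hessian is singular in its relative interior and does not exist on its relative boundary. The iterates approach this polytope from outside, and the secant pairs may keep mixing different quadratic pieces.

The same obstacle arises for any convex function that grows quadratically away from a bounded solution set with more than one point. Such a function cannot be twice differentiable on the whole of that set.

### 1.1. Contributions

The first and main contribution is a superlinear convergence theorem for BFGS that requires neither an isolated minimizer nor a Hessian at the limit. The update is the standard one and uses no knowledge of the pieces. The step is chosen so that the actual decrease is close to half of the decrease predicted by the gradient.

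For $f=\frac12\operatorname{dist}(\cdot,C)^2$, where $C$ is any nonempty closed convex set, Corollary 2.3 gives

$$f(y_k)\le(\Gamma/k)^k f(y_0),\qquad k\ge1,$$

from every start. The constant $\Gamma$ is explicit and does not depend on $C$.

Theorem 2.6 gives Q-superlinear convergence for convex functions that have this form near each minimizer after composition with a submersion. It assumes a Lipschitz gradient and a bounded solution set. It also needs either convergence of the iterates or a mild restart test.

The second contribution is the application to the linearized Bregman method. Under a linear independence condition, the primal iterates of the method with the restart test converge Q-superlinearly to $x_\alpha$. For each signal $x^0$ and each $\alpha$, the condition holds for almost every $A$ when $b=Ax^0$, however sparse $x^0$ is (Theorem 2.7). Theorem 2.8 is the counterpart for the nuclear norm.

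The third contribution shows that the line search matters. On a squared distance in $\mathbb R^3$, BFGS with *exact* line search and no restarts can converge only linearly in value, while its iterates circle the solution set forever (Theorem 2.9).

### 1.2. Earlier Work

**1.2.1. Generalizations of the linearized Bregman method.** Lai and Yin [13] proved global linear convergence for the basic method and two faster variants, including Barzilai–Borwein steps with line search. Huang, Ma, and Goldfarb [9] analyzed Nesterov acceleration. The nuclear norm version of the basic method is the singular value thresholding algorithm [4]. These papers do not give superlinear rates.

**1.2.2. Convergence of BFGS.** The classical superlinear results [3, 6, 14] require a positive definite Hessian at the limit, as do the explicit rates of Rodomanov and Nesterov [17]. The extensions to nonsmooth equations that we know either assume differentiability at the solution, as in [10], or give the method access to the individual pieces, as in [12].

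Our analysis uses the trace and log-determinant potential of Byrd and Nocedal [3]. With this potential, Jin, Jiang, and Mokhtari [11] obtained global rates for Armijo–Wolfe steps on strongly convex functions. Ding, Jin, Yang, and Zhou [7] removed strong convexity and obtained a linear rate under the Polyak–Łojasiewicz inequality.

The closest estimate is due to Rodomanov [16, Theorem 4.9]. With both Goldstein constants equal to 1/2, it gives the contraction factor $1-\kappa^{-2}e^{-\psi_0/k}$, where $\kappa$ is the condition number and $\psi_0$ is the initial potential. It assumes strong convexity, so $\kappa=1$ there means that $f$ is quadratic. Our Theorem 2.2 has $\kappa$ in place of $\kappa^2$ and replaces strong convexity by convexity and the Polyak–Łojasiewicz inequality. In this larger class, every squared distance has $\kappa=1$.

### 1.3. The Method

Let $f:\mathbb R^m\to\mathbb R$ be convex and continuously differentiable, with minimum value $f^*$. We write

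$$g_k=\nabla f(y_k),\qquad s_k=y_{k+1}-y_k,\qquad z_k=g_{k+1}-g_k,$$

$$t_k=-g_k^\top s_k,\qquad \delta_k=f(y_k)-f(y_{k+1}),\qquad \omega_k=s_k^\top z_k .$$

The line search is Goldstein's test [8] with a shrinking window:

$$\Big|\frac{2\delta_k}{t_k}-1\Big|\le\varepsilon_k,\qquad\text{where }0\le\varepsilon_k\le\tfrac12\text{ and }\sum_k\varepsilon_k^2<\infty .\tag{1.3}$$

For example, $\varepsilon_k=1/(k+2)$ is allowed. Put $E:=-\sum_k\log(1-\varepsilon_k^2)<\infty$.

**Table 1.1.** *BFGS with centered Goldstein steps*

> **Input:** $y_0$, a matrix $B_0\succ0$, windows $\varepsilon_k$, thresholds $\eta_k\ge0$.
>
> For $k=0,1,\dots$, while $g_k\neq0$:
>
> 1. Set $d_k\leftarrow-B_k^{-1}g_k$.
> 2. If $-g_k^\top d_k<\eta_k\|g_k\|\|d_k\|$, *restart*: set $B_k\leftarrow B_0$ and recompute $d_k$.
> 3. Set $y_{k+1}\leftarrow y_k+\lambda_kd_k$, with $\lambda_k>0$ satisfying (1.3).
> 4. Set $B_{k+1}\leftarrow B_k-\dfrac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\dfrac{z_kz_k^\top}{\omega_k}$.

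If $\eta_k\equiv0$, there are no restarts.

The method is well defined. As $\lambda_k$ goes from $0$ to $\infty$, the ratio $\delta_k/t_k$ is continuous and nonincreasing, starts at 1, and has a nonpositive limit. Hence (1.3) can be met. Convexity gives $\omega_k\ge t_k-\delta_k\ge t_k/4>0$, so $B_{k+1}\succ0$.

On a quadratic, $\varepsilon_k=0$ gives the exact line search. For $F_\alpha$, an iteration costs one product with $A$, one with $A^\top$, and $O(m^2)$ operations to update $B_k^{-1}$. A step with $2\delta_k=t_k$ can be found by sorting at most $2n$ breakpoints.

## 2. Main Results

Subsections 2.1–2.4 treat general convex functions, and Subsections 2.5 and 2.6 apply the results to the two duals. Subsection 2.7 gives the example. In the proofs we assume that the method does not stop at a minimizer. We write

$$\Delta_k=f(y_k)-f^*,\qquad \rho_k=\Delta_{k+1}/\Delta_k\in(0,1).$$

### 2.1. An Inequality for One Step

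For $Q\succ0$, let $\|s\|_Q^2=s^\top Qs$ and $\|g\|_{Q^{-1}}^2=g^\top Q^{-1}g$. Let $\phi(a)=a-1-\log a\ge0$. The potential of [3] is

$$\psi_Q(B)=\operatorname{tr}(Q^{-1}B)-\log\det(Q^{-1}B)-m .$$

It is the sum of $\phi$ over the eigenvalues of $Q^{-1}B$. Hence it is nonnegative, and these eigenvalues lie in

$$\big[e^{-1-\psi_Q(B)},\ 2+2\psi_Q(B)\big].\tag{2.1}$$

The matrix $Q$ is used only in the analysis.

**Lemma 2.1.** *Suppose that, for some $\ell\ge1$, step $k$ satisfies*

$$\|z_k\|_{Q^{-1}}^2\le2\ell\,\big(f(y_k)-f(y_{k+1})+g_{k+1}^\top s_k\big).\tag{2.2}$$

*Let $B_k$ and $B_{k+1}$ be the matrices in Step 4, and let $\beta_k=\|g_k\|_{Q^{-1}}^2/(g_k^\top B_k^{-1}g_k)$. Then*

$$\psi_Q(B_{k+1})-\psi_Q(B_k)\le\log\frac{2\delta_k}{\|g_k\|_{Q^{-1}}^2}-\phi(\beta_k)-\log(1-\varepsilon_k^2)+2(\ell-1).\tag{2.3}$$

*Proof.* Drop the index $k$ and put $h=g^\top B^{-1}g$. Since $Bs=-\lambda g$, the update subtracts $gg^\top/h$, and $s^\top Bs=t^2/h$. The BFGS update multiplies the determinant by $\omega/(s^\top Bs)$. Thus the left side of (2.3) equals

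$$\frac{\|z\|_{Q^{-1}}^2}{\omega}-\beta+\log\frac{t^2}{h\omega}.$$

Let $a=2(t-\delta)/\omega\in(0,2]$. The bracket in (2.2) is $\delta+\omega-t$, so

$$\|z\|_{Q^{-1}}^2/\omega\le\ell(2-a)\le2-a+2(\ell-1).$$

Next we factor

$$\frac{t^2}{h\omega}=a\cdot\beta\cdot\frac{2\delta}{\|g\|_{Q^{-1}}^2}\cdot\frac{t^2}{4\delta(t-\delta)},\qquad\text{where}\quad \frac{4\delta(t-\delta)}{t^2}=1-\Big(\frac{2\delta}t-1\Big)^2\ge1-\varepsilon^2 .$$

The terms containing $a$ and $\beta$ add up to $-\phi(a)-\phi(\beta)$. Dropping $-\phi(a)\le0$ gives (2.3). ∎

When a step crosses from one piece to another, the secant curvature $\omega_k$ need not match either piece. The lemma removes $\omega_k$ from the estimate. The only price is the factor $t^2/(4\delta(t-\delta))$, which equals 1 exactly when $\delta=t/2$.

### 2.2. Global Rates and Squared Distances

**Theorem 2.2.** *Let $f$ be convex, and suppose that $\|\nabla f(y)-\nabla f(y')\|_{Q^{-1}}\le\|y-y'\|_Q$ for all $y,y'$. Suppose also that, for some $\kappa\ge1$,*

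$$\|\nabla f(y)\|_{Q^{-1}}^2\ge\frac2\kappa\,(f(y)-f^*)\quad\text{whenever }f(y)\le f(y_0).$$

*Let $\Gamma=\psi_Q(B_0)+E$. Without restarts, the method in Table 1.1 satisfies*

$$\Delta_k\le\big(1-\kappa^{-1}e^{-\Gamma/k}\big)^k\Delta_0,\qquad k\ge1 .$$

*With arbitrary restarts, it satisfies $\Delta_k\le(1-\kappa^{-1}e^{-\Gamma})^k\Delta_0$.*

*Proof.* Inequality (2.2) with $\ell=1$ is the standard cocoercivity inequality for smooth convex functions. Also, $2\delta_j/\|g_j\|_{Q^{-1}}^2\le\kappa(1-\rho_j)$. Without restarts, summing (2.3) gives

$$\psi_Q(B_k)+\sum_{j<k}\log\frac1{1-\rho_j}\le\Gamma+k\log\kappa .\tag{2.4}$$

Two applications of the arithmetic–geometric mean inequality now give

$$\Big(\prod_{j<k}\rho_j\Big)^{1/k}\le1-\Big(\prod_{j<k}(1-\rho_j)\Big)^{1/k}\le1-\kappa^{-1}e^{-\Gamma/k}.$$

With restarts, the first $k$ steps split into at most $k$ runs, each beginning with $B_0$. Applying (2.4) to each run replaces $\Gamma$ by $k\Gamma$ in the last bound. ∎

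We also need to bound the step lengths. Let $\theta_k$ be the angle between $s_k$ and $-g_k$. Since $t_k\le4\delta_k\le4\Delta_k$,

$$\|s_k\|\le\frac{4\Delta_k}{\|g_k\|\cos\theta_k},\qquad \cos\theta_k\ge\operatorname{cond}(B_k)^{-1/2}.\tag{2.5}$$

**Corollary 2.3.** *Let $C\subset\mathbb R^m$ be nonempty, closed, and convex, and let $f(y)=\frac12\min_{c\in C}\|y-c\|_Q^2$. From any $y_0$ and $B_0\succ0$, the method in Table 1.1 without restarts either stops in $C$ or satisfies*

$$\sum_k\rho_k\le\Gamma,\qquad f(y_k)\le(\Gamma/k)^kf(y_0),\qquad\text{where }\Gamma=\psi_Q(B_0)+E .$$

*In the latter case, $y_k$ converges to a point of $C$.*

*Proof.* We have $\nabla f(y)=Q(y-\Pi y)$, where $\Pi$ is the projection onto $C$ in the $Q$-norm. The map $I-\Pi$ is nonexpansive in that norm, and $\|\nabla f\|_{Q^{-1}}^2=2f$. So Theorem 2.2 applies with $\kappa=1$.

Both bounds follow from (2.4), the inequality $\rho\le-\log(1-\rho)$, and the arithmetic–geometric mean inequality. By (2.4) and (2.1), $\operatorname{cond}(B_k)$ is bounded. Then (2.5) gives $\|s_k\|=O(\sqrt{\Delta_k})$, which is summable. ∎

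### 2.3. Regular Minimizers

**Definition 2.4.** A minimizer $y^*$ of $f$ is *regular* if, near $y^*$,

$$f(y)=f^*+\tfrac12\operatorname{dist}(\Phi(y),K)^2,$$

where $K$ is a closed convex subset of a Euclidean space, $\Phi$ is a $C^2$ map into that space, and $D\Phi(y^*)$ is surjective.

No smoothness is required of $K$. The next lemma shows that, in a suitable norm, $\kappa$ tends to 1 near a regular minimizer.

**Lemma 2.5.** *Let $y^*$ be a regular minimizer of the convex function $f$. There exist $Q\succ0$ and $c_0,R_0>0$ with the following property. If $R\le R_0$ and $y,y'$ are within $Q$-distance $R$ of $y^*$, then*

$$\|\nabla f(y)\|_{Q^{-1}}^2\ge2(1-c_0R)\,(f(y)-f^*),\tag{2.6}$$

$$\|\nabla f(y)-\nabla f(y')\|_{Q^{-1}}^2\le2(1+c_0R)\big(f(y)-f(y')-\nabla f(y')^\top(y-y')\big).\tag{2.7}$$

*Proof.* Let $J=D\Phi(y^*)$, and let $P$ be the orthogonal projector onto $\ker J$. Put $Q=J^\top J+P$, so that $JQ^{-1}J^\top=I$. After a linear change of variables, we may assume that $Q=I$ and $JJ^\top=I$.

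Let $r(y)=\Phi(y)-\Pi_K\Phi(y)$. Then $\nabla f=D\Phi^\top r$ and $\|r\|^2=2(f-f^*)$. On the ball of radius $3R$ about $y^*$, the singular values of $D\Phi$ are $1+O(R)$. This proves (2.6).

On the same ball, $\|r\|=O(R)$. The map $r$ is $(1+O(R))$-Lipschitz there because $I-\Pi_K$ is nonexpansive. Therefore

$$\|\nabla f(y)-\nabla f(y')\|\le\|D\Phi(y)\|\,\|r(y)-r(y')\|+\|D\Phi(y)-D\Phi(y')\|\,\|r(y')\|\le\ell\|y-y'\|$$

on this ball, with $\ell=1+c_0R$.

Now let $y,y'$ be within distance $R$ of $y^*$. The convex function $\varphi(w)=f(w)-\nabla f(y')^\top w$ is minimized at $y'$. The point $w=y-\nabla\varphi(y)/\ell$ is within $2R$ of $y$, so it lies in the larger ball. Hence

$$\varphi(y')\le\varphi(w)\le\varphi(y)-\|\nabla\varphi(y)\|^2/(2\ell),$$

which is (2.7). ∎

### 2.4. Superlinear Convergence

The matrix $Q$ in Lemma 2.5 depends on the minimizer, so the iterates must settle near one of them. This is the only purpose of the restart test.

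**Assumption 1.** *The function $f$ is convex and has an $L$-Lipschitz gradient. Its set of minimizers is nonempty and bounded, and every minimizer is regular.*

**Theorem 2.6.** *Let Assumption 1 hold, and run the method in Table 1.1 from any $y_0$ and $B_0\succ0$. Suppose that either*

*(a) $\eta_k\to0$ and $\eta_k^{1/k}\to1$, as for $\eta_k=10^{-6}/(k+1)$; or*

*(b) $\eta_k\equiv0$ and the sequence $y_k$ converges.*

*Then the method stops at a minimizer, or $y_k$ converges to a minimizer $y^*$ with*

$$\sum_k\frac{\|y_{k+1}-y^*\|^2}{\|y_k-y^*\|^2}<\infty .\tag{2.8}$$

*In the latter case there are finitely many restarts, $B_k$ and $B_k^{-1}$ are bounded, and $\lambda_k\to1$. Moreover, $\|y_k-y^*\|$, $\|g_k\|$, and $\sqrt{\Delta_k}$ are within constant factors of one another.*

*Proof.* First, we show that $\Delta_k$ decays geometrically. The initial level set is compact, since $f$ is convex with a bounded set of minimizers. By (2.6), the ratio $\|\nabla f\|^2/(f-f^*)$ is bounded away from zero near each minimizer. It is continuous and positive at all other points. By compactness, there is $\mu\in(0,L]$ such that

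$$\|\nabla f\|^2\ge2\mu(f-f^*)\quad\text{on the level set}.\tag{2.9}$$

Theorem 2.2 with $Q=LI$ and $\kappa=L/\mu$ gives the geometric decay. From (2.5) and (2.9) we also get

$$\|s_k\|\le\sqrt{8\Delta_k/\mu}\,/\cos\theta_k .\tag{2.10}$$

Second, we show that $y_k$ converges geometrically. In case (a), we have $\cos\theta_k\ge\min\{\eta_k,\operatorname{cond}(B_0)^{-1/2}\}=e^{-o(k)}$. So $\|s_k\|$ decays geometrically by (2.10), and $y_k$ converges. Thus in both cases the limit $y^*$ exists and is a minimizer.

Take $Q$ from Lemma 2.5 at $y^*$, and let $R_k=\max\{\|y_k-y^*\|_Q,\|y_{k+1}-y^*\|_Q\}$. For all $k$ from some $k_0$ on, Lemmas 2.1 and 2.5 show that the matrices in Step 4 satisfy

$$\psi_Q(B_{k+1})\le\psi_Q(B_k)-\rho_k-\phi(\beta_k)+e_k,\tag{2.11}$$

where

$$e_k=-\log(1-\varepsilon_k^2)+2c_0R_k-\log(1-c_0R_k)\to0 .$$

In case (b), this gives $\psi_Q(B_k)=o(k)$. Then $\cos\theta_k\ge e^{-o(k)}$ by (2.1) and (2.5), and $\|s_k\|$ again decays geometrically. Hence in both cases $R_k$ decays geometrically, and $\sum_{k\ge k_0}e_k<\infty$.

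Third, we show that the restarts end. A restart resets the potential to $\psi_Q(B_0)$. By (2.11), every matrix formed after iteration $k_0$, before or after a restart, has potential at most

$$\max\{\psi_Q(B_0),\psi_Q(B_{k_0})\}+\sum_{k\ge k_0}e_k .$$

By (2.1), these matrices and their inverses are bounded. The cosine tested in Step 2 is therefore bounded away from zero. Since $\eta_k\to0$, only finitely many restarts occur. Summing (2.11) after the last one gives

$$\sum_k\rho_k<\infty,\qquad\beta_k\to1 .$$

Finally, (2.10) and $\rho_k\to0$ give

$$\|y_k-y^*\|\le\sum_{j\ge k}\|s_j\|=O(\sqrt{\Delta_k}).$$

Together with $\sqrt{2\mu\Delta_k}\le\|g_k\|\le L\|y_k-y^*\|$, this shows that the three error measures are comparable. So (2.8) follows from $\sum_k\rho_k<\infty$.

For the step size, write $\lambda_k=\beta_kt_k/\|g_k\|_{Q^{-1}}^2$. We have $t_k/(2\Delta_k)\to1$ by (1.3) and $\rho_k\to0$. We have $\|g_k\|_{Q^{-1}}^2/(2\Delta_k)\to1$ by (2.6) and by (2.7) with $y'=y^*$. Hence $\lambda_k\to1$. ∎

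By the arithmetic–geometric mean inequality, (2.8) implies $\|y_k-y^*\|\le(c/k)^{k/2}\|y_0-y^*\|$, where $c$ is the value of the sum.

### 2.5. The $\ell_1$ Problem

Let $S=\operatorname{supp}(x_\alpha)$. For a minimizer $y^*$ of $F_\alpha$, let $T(y^*)=\{j:|a_j^\top y^*|=1\}$. This set is disjoint from $S$.

**Assumption 2.** *For every minimizer $y^*$ of $F_\alpha$, the columns $a_j$, $j\in T(y^*)$, are linearly independent modulo the range of $A_S$.*

The assumption allows $T(y^*)\neq\emptyset$. It requires neither strict complementarity nor a unique dual solution.

**Theorem 2.7.** *(i) Under Assumption 2, apply the method in Table 1.1 to $F_\alpha$ from any start, with (a) or (b) of Theorem 2.6 in force. Then the points $x_k=x(y_k)$ reach $x_\alpha$ in finitely many steps, or*

$$\sum_k\frac{\|x_{k+1}-x_\alpha\|^2}{\|x_k-x_\alpha\|^2}<\infty .$$

*(ii) Fix any $x^0\in\mathbb R^n$ and $\alpha>0$. For almost every $A$, Assumption 2 holds with $b=Ax^0$.*

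*Proof.* (i) The function $F_\alpha$ is convex with a Lipschitz gradient. It is coercive because $A$ has full row rank. Let $y^*$ be a minimizer, and put $\sigma_j=\operatorname{sign}(a_j^\top y^*)$. Since $\nabla F_\alpha(y^*)=0$, for small $h$ we have

$$F_\alpha(y^*+h)-F_\alpha(y^*)=\frac\alpha2\|A_S^\top h\|^2+\frac\alpha2\sum_{j\in T(y^*)}(\sigma_ja_j^\top h)_+^2 .$$

Write $A_SA_S^\top=WW^\top$, where $W$ has independent columns. Then $W$ and $A_S$ have the same range. Take

$$\Phi(y^*+h)=\sqrt\alpha\,\big(W^\top h,\ (\sigma_ja_j^\top h)_{j\in T(y^*)}\big),\qquad K=\{0\}\times(-\infty,0]^{T(y^*)} .$$

Assumption 2 says that $D\Phi$ is surjective. So $y^*$ is regular, and Theorem 2.6 applies. The claim follows from

$$\|g_k\|/\|A\|\le\|x_k-x_\alpha\|\le\alpha\|A\|\,\|y_k-y^*\|.\tag{2.12}$$

(ii) Let $S^0=\operatorname{supp}(x^0)$. We exclude four sets of matrices, each a finite union of null sets.

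1. Some $m$ columns are linearly dependent.
2. $Ax^0\in\operatorname{range}(A_J)$ for some $J$ with $|J|<m$ and $S^0\not\subset J$. For $i\in S^0\setminus J$, this confines $a_i$ to a proper affine subspace determined by the other columns.
3. $A_J^\top y=c$ is solvable for some $J\supset S^0$ with $|J|>m$, where $c_i=\operatorname{sign}(x^0_i)+x_i^0/\alpha$ on $S^0$ and $c_i=\pm1$ elsewhere. Here $m$ of the equations determine $y$. A further equation $a_i^\top y=c_i\ne0$ then confines $a_i$ to a null set.
4. $a_j^\top(A_JA_J^\top)^{-1}(Ax^0/\alpha+A_J\sigma)=\pm1$ for some $J$ with $|J|\ge m$, some $\sigma\in\{\pm1\}^J$, and some $j\notin J$. The left side is a polynomial in $a_j$ that vanishes at $a_j=0$, so it equals $\pm1$ only on a null set.

Suppose that $|S|\ge m$. Then $y^*=(A_SA_S^\top)^{-1}(b/\alpha+A_S\sigma_S)$, and item 4 gives $T(y^*)=\emptyset$.

Suppose that $|S|<m$. Item 2 gives $S^0\subset S$, and item 1 then gives $x_\alpha=x^0$. By item 3, the set $S\cup T(y^*)$ has at most $m$ elements. Its columns are independent by item 1. ∎

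When $\alpha$ exceeds the exact regularization threshold of [19], the limit $x_\alpha$ is a solution of basis pursuit.

### 2.6. The Nuclear Norm Problem

Let $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ be linear and surjective. Let $X_\alpha$ minimize $\|X\|_*+\frac1{2\alpha}\|X\|_F^2$ subject to $\mathcal AX=b$. The dual function is

$$\mathcal F_\alpha(y)=-b^\top y+\frac\alpha2\sum_i\big(\sigma_i(\mathcal A^*y)-1\big)_+^2 ,$$

where $\sigma_i$ now denotes the $i$th singular value. Its gradient is $\mathcal AX(y)-b$, where $X(y)=\alpha\operatorname{shrink}(\mathcal A^*y)$ and shrink acts on singular values. At every minimizer, $X(y^*)=X_\alpha$ [4, 13].

Let $M^*=\mathcal A^*y^*$. Let $U_1,V_1$ hold the singular vectors of $M^*$ for its $r$ singular values above 1. Let $U_2,V_2$ hold those for its $p$ singular values equal to 1. Define

$$\mathcal T=\{U_1Y^\top+Y'V_1^\top:\ Y,Y'\text{ arbitrary}\},\qquad \mathcal N(M^*)=\mathcal T\oplus\{U_2ZV_2^\top:Z=Z^\top\}.$$

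**Theorem 2.8.** *(i) Suppose that $\mathcal A$ is injective on $\mathcal N(\mathcal A^*y^*)$ for every minimizer $y^*$ of $\mathcal F_\alpha$. With (a) or (b) of Theorem 2.6 in force, the conclusion of Theorem 2.7(i) holds for $X(y_k)$ and $X_\alpha$.*

*(ii) Fix $X^0\ne0$ and $\alpha>0$, and let $b=\mathcal AX^0$. For almost every $\mathcal A$, if $X_\alpha=X^0$, then the injectivity hypothesis of (i) holds.*

*Proof.* (i) Convexity, coercivity, the Lipschitz gradient, and (2.12) hold as before. It remains to prove regularity. For $M=\mathcal A^*y$ near $M^*$, we have $\mathcal F_\alpha(y)-\mathcal F_\alpha(y^*)=\alpha\,(h_1(M)+h_2(M))$, where

$$h_1(M)=\tfrac12\sum_{i\le r}(\sigma_i(M)-1)^2-\langle\operatorname{shrink}(M^*),M\rangle+\text{const},\qquad h_2(M)=\tfrac12\sum_{r<i\le r+p}(\sigma_i(M)-1)_+^2 ,$$

and $h_1(M^*)=0$. Let $\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Its nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(M)$.

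The $r$ largest and the $r$ smallest eigenvalues of $\widehat M^*$ are separated from the others, so $h_1$ is smooth near $M^*$. Small perturbations in $\mathcal T^\perp$ leave the leading $r$ singular triples unchanged. Hence $h_1$ and $\nabla h_1$ vanish on $M^*+\mathcal T^\perp$ near $M^*$.

Let $\varphi(\lambda)$ equal $\lambda-1$ near the upper group of eigenvalues, $\lambda+1$ near the lower group, and $0$ near the others. Then $\widehat{\nabla h_1(M)}=\varphi(\widehat M)$. The divided difference formula for derivatives of matrix functions gives

$$\nabla^2h_1(M^*)[D,D]=\tfrac12\sum_{i,j}\varphi[\lambda_i,\lambda_j]\,(w_i^\top\widehat Dw_j)^2,$$

where $(\lambda_i,w_i)$ are orthonormal eigenpairs of $\widehat M^*$. The divided difference $\varphi[\lambda_i,\lambda_j]$ is positive if either eigenvalue is in an outer group, and zero otherwise. So the form vanishes only if $DV_1=0$ and $U_1^\top D=0$. It is therefore positive definite on $\mathcal T$.

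Put $e=P_{\mathcal T}(M-M^*)$. Taylor's formula in $e$ gives $h_1(M)=\frac12\langle e,G(M)e\rangle$, with $G(M)$ smooth and positive definite on $\mathcal T$. Thus $h_1=\frac12\|\Phi_1\|^2$, where

$$\Phi_1(M)=G(M)^{1/2}e,\qquad D\Phi_1(M^*)=G(M^*)^{1/2}P_{\mathcal T}.$$

For $h_2$ we use the usual reduction of a multiple eigenvalue (cf. [2]). Let $W(M)$ be a smooth orthonormal basis for the invariant subspace of $\widehat M$ that belongs to the $p$ eigenvalues near 1, with $W(M^*)=2^{-1/2}\binom{U_2}{V_2}$. Put

$$\Phi_2(M)=W(M)^\top(\widehat M-I)W(M).$$

Then $h_2$ is half the squared distance from $\Phi_2$ to the negative semidefinite cone. Since $(\widehat M^*-I)W(M^*)=0$, the derivative $D\Phi_2(M^*)[D]$ is the symmetric part of $U_2^\top DV_2$.

So $(\Phi_1,\Phi_2)$ is a submersion at $M^*$, and the kernel of its derivative is $\mathcal N(M^*)^\perp$. Its composition with $\mathcal A^*$ is a submersion exactly when $\mathcal A$ is injective on $\mathcal N(M^*)$. Hence $y^*$ is regular.

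(ii) We use a transversality argument of the kind in [18]. Let $\mathcal M_p$ be the set of matrices $M$ that satisfy $\alpha\operatorname{shrink}(M)=X^0$ and have exactly $p$ singular values equal to 1. Locally, $\mathcal M_p$ is the zero set of $(\Phi_1,\Phi_2)$. It is therefore a manifold with normal space $\mathcal N(M)$.

The map $(\mathcal A,y)\mapsto\mathcal A^*y$ is a submersion on $\{y\ne0\}$. By the parametric transversality theorem, for almost every $\mathcal A$ the map $y\mapsto\mathcal A^*y$ is transversal to every $\mathcal M_p$ on $\{y\neq0\}$. This means that $\ker\mathcal A\cap\mathcal N(\mathcal A^*y)=\{0\}$ whenever $\mathcal A^*y\in\mathcal M_p$. If $X_\alpha=X^0$, every minimizer $y^*$ is nonzero, and $\mathcal A^*y^*$ lies in some $\mathcal M_p$. ∎

### 2.7. An Example with Exact Line Search

One might expect exact minimization along $d_k$ to do at least as well as (1.3). The next theorem shows that it does not. The idea of building a cycling BFGS sequence from a self-similar pattern comes from counterexamples such as Dai's nonconvex one [5]. Nonconvergent iterates of other methods on smooth convex functions are constructed in [1].

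**Theorem 2.9.** *Let $P\subset\mathbb R^2$ be a regular pentagon, and let $f=\frac12\operatorname{dist}(\cdot,\{0\}\times P)^2$ on $\mathbb R^3$. There are a starting point and a positive definite starting matrix for which BFGS with exact line search and no restarts satisfies*

$$f(y_{k+1})/f(y_k)\to0.49 .$$

*The iterates accumulate at all five vertices of $\{0\}\times P$.*

From the same starting data, Corollary 2.3 gives superlinear convergence under (1.3).

*Proof.* The symbols introduced here are local to this proof. Identify $\mathbb R^2$ with $\mathbb C$, and write $\nu\cdot w=\operatorname{Re}(\nu\bar w)$. Put

$$\zeta=e^{2\pi i/5},\qquad r=\zeta+\bar\zeta=\frac{\sqrt5-1}2,\qquad q=0.7,\qquad\tau=q^2/r .$$

Then $r<q$ and $r<\tau<1$. After a similarity transformation, the vertices of $P$ can be indexed periodically so that $v_{k+1}-v_k=\zeta^k$. We first construct a formal BFGS sequence with $y_k=(0,v_k)+g_k$, and then verify that $g_k=\nabla f(y_k)$.

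*Scaled variables.* Define maps on $\mathbb R\times\mathbb C$ by

$$G_k(\gamma,\nu)=(q^k\gamma,\ r^k\zeta^k\nu),\qquad S_k(\sigma,\chi)=(q^k\sigma,\ \zeta^k\chi).$$

They satisfy $G_k(\gamma,\nu)^\top S_k(\sigma,\chi)=r^k(\tau^k\gamma\sigma+\nu\cdot\chi)$. Write $g_k=G_k(\gamma_k,\nu_k)$. Then $z_k=G_k(\sigma_k,w_k)$ and $s_k=S_k(\sigma_k,\chi_k)$, where

$$\sigma_k=q\gamma_{k+1}-\gamma_k,\qquad w_k=r\zeta\nu_{k+1}-\nu_k,\qquad\chi_k=1+r^kw_k .$$

Represent the symmetric matrix $B_k$ by a scalar $p_k$, a vector $c_k$, and a symmetric $2\times2$ matrix $M_k$ through

$$B_kS_k(\sigma,\chi)=G_k\big(p_k\sigma+c_k\cdot\chi,\ \tau^k\sigma c_k+M_k\chi\big).$$

Write $B_ks_k=G_k(e_1,e_2)$, $s_k^\top B_ks_k=r^k\kappa_1$, and $\omega_k=r^k\kappa_2$. The BFGS update becomes

$$\begin{aligned}
p_{k+1}&=p_k+\tau^k(\sigma_k^2/\kappa_2-e_1^2/\kappa_1),\\
q\zeta\,c_{k+1}&=c_k+\sigma_kw_k/\kappa_2-e_1e_2/\kappa_1,\\
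r\,\zeta M_{k+1}\zeta^{-1}&=M_k+w_kw_k^\top/\kappa_2-e_2e_2^\top/\kappa_1,
\end{aligned}\tag{2.13}$$

where $\zeta$ acts as a rotation.

Let $\lambda_k=s_k^\top B_ks_k/t_k$. We require that the first entry of $B_ks_k+\lambda_kg_k$ vanish, that $g_{k+1}^\top s_k=0$, and that $z_k^\top s_{k+1}=0$. In scaled form, these conditions are

$$\begin{aligned}
p_k\sigma_k+c_k\cdot\chi_k+\lambda_k\gamma_k&=0,\\
\tau^k(\gamma_k+\sigma_k)\sigma_k+(\nu_k+w_k)\cdot\chi_k&=0,\\
\tau^kq\,\sigma_k\sigma_{k+1}+w_k\cdot\big(\zeta(1+r^{k+1}w_{k+1})\big)&=0 .
\end{aligned}\tag{2.14}$$

Regard $\xi_k=(\gamma_k,\nu_k,p_k,c_k,M_k)$ as the state, and $\pi_k=(\tau^k,\ r^k,\ \tau^k\sigma_{k+1},\ r^{k+1}w_{k+1})$ as a small parameter.

*A fixed point at $\pi=0$.* Take

$$\gamma=1,\qquad\sigma=q-1,\qquad\nu=\frac{-i\bar\zeta}{\sin(2\pi/5)},\qquad w=(r\zeta-1)\nu=\zeta^2\nu,\qquad\lambda=r^{-2}.$$

Then

$$\nu\cdot1=-1,\qquad\nu\cdot\bar\zeta=0,\qquad\nu\cdot\zeta=-r,\qquad w\cdot1=1,\qquad w\cdot\zeta=0 ,$$

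so the last two equations of (2.14) hold. Define $M\succ0$ by

$$1\cdot M1=\lambda,\qquad 1\cdot M\bar\zeta=0,\qquad\bar\zeta\cdot M\bar\zeta=1/r .$$

Then $M1=-\lambda\nu$, $\kappa_1=\lambda$, and $\kappa_2=1$. Since $\zeta=r-\bar\zeta$, the matrix $M'=M+ww^\top-\lambda\nu\nu^\top$ satisfies $1\cdot M'1=1$, $\zeta\cdot M'1=0$, and $\zeta\cdot M'\zeta=1/r$. This is the third equation of (2.13). The remaining equations hold with

$$c=\frac{(1-q)w+\lambda\nu}{1-q\zeta},\qquad p=\frac{c\cdot1+\lambda}{1-q}=\frac{1-q+\lambda q^2}{(1-q)(1-rq+q^2)}>0 .$$

Call this state $\xi^*$. At $\pi=0$, system (2.14) is a nonsingular linear system for $(\sigma_k,w_k)$. By the implicit function theorem, (2.13)–(2.14) can be written near $(\xi^*,0)$ as $\xi_{k+1}=\Psi(\xi_k,\pi_k)$, where $\Psi$ is smooth and $\Psi(\xi^*,0)=\xi^*$.

*An exact orbit.* With $\tilde\xi_k=\xi_k-\xi^*$ and $\Lambda=D_\xi\Psi(\xi^*,0)$, the recursion reads

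$$\tilde\xi_{k+1}-\Lambda\tilde\xi_k=N_k(\tilde\xi_k,\tilde\xi_{k+1},\tilde\xi_{k+2}).$$

Here $N_k(0)=O(\tau^k)$, and $N_k$ is $O(\tau^k+R)$-Lipschitz on a small ball of radius $R$.

Choose $\vartheta\in(\tau,1)$ that is not the modulus of an eigenvalue of $\Lambda$. Consider sequences indexed by $k\ge k_1$, with norm $\sup_k\vartheta^{-k}\|\tilde\xi_k\|$. On this space the left side has a right inverse whose norm is bounded independently of $k_1$. It is obtained by summing forward from $k_1$ on the generalized eigenspaces of modulus below $\vartheta$, and backward from infinity on the others.

On the unit ball, the right side has Lipschitz constant $O(\vartheta^{k_1})$, and its value at zero has norm $O((\tau/\vartheta)^{k_1})$. For large $k_1$, the contraction mapping theorem gives a solution with $\xi_k\to\xi^*$.

*Verification.* For large $k$, we have $B_k\succ0$, because $p>0$, $M\succ0$, and $\tau^k\to0$.

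The vector $B_ks_k+\lambda_kg_k$ has first entry zero, and it is orthogonal to $s_k$ by the definition of $\lambda_k$. It is also orthogonal to $s_{k-1}$, since $B_ks_{k-1}=z_{k-1}$ and $z_{k-1}^\top s_k=g_k^\top s_{k-1}=0$. The planar parts of $s_{k-1}$ and $s_k$ are close to $\zeta^{k-1}$ and $\zeta^k$, which are independent. Hence $s_k=-\lambda_kB_k^{-1}g_k$, with $\lambda_k>0$.

Write $g_k=(u_k,\hat g_k)$. We have $\hat g_k\cdot\zeta^k<0$ for large $k$, since $\nu\cdot1=-1$. From $g_{k+1}^\top s_k=0$ and $q>r$, we also get

$$\hat g_{k+1}\cdot\zeta^k=u_{k+1}(u_k-u_{k+1})-\hat g_{k+1}\cdot(\hat g_{k+1}-\hat g_k)=q^{2k}\big(q(1-q)+o(1)\big)>0 .$$

So $\hat g_k$ lies in the normal cone of $P$ at $v_k$. The projection of $y_k$ onto $\{0\}\times P$ is therefore $(0,v_k)$, and $g_k=\nabla f(y_k)$. The line searches are exact because $g_{k+1}^\top s_k=0$. Finally, $f(y_k)=\frac12\|g_k\|^2\sim\frac12q^{2k}$. Starting the sequence at a large index proves the theorem. ∎

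## 3. Discussions and Conclusions

For generic data, the dual of the linearized Bregman method is locally a squared distance in a suitable norm. Corollary 2.3 and Theorem 2.6 show that this structure can replace the Hessian in the analysis of BFGS, provided the steps satisfy (1.3). With the restart test, the quasi-Newton approach proposed in [19] thus gives a globally and superlinearly convergent method for generic instances of (1.1), including those with sparse solutions.

The results have several limits:

- They concern full-memory BFGS, whereas the experiments in [19] use L-BFGS.
- The constants in Theorems 2.6–2.8 are not explicit, so the theorems do not say when the fast phase begins.
- The genericity statements do not cover structured measurements such as entry sampling. For these, the independence conditions must be checked separately.

Two questions remain. We do not know whether the restart test can be omitted under Assumption 1 alone. We also do not know whether a Wolfe line search that tries the unit step first is superlinear on this class. Theorem 2.9 answers the corresponding question, in the negative, only for exact line search without restarts.
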